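# Almost sure convergence and nonconvergence of hybrid conjugate gradient methods under random strong Wolfe steps, with an application to regression analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid conjugate gradient methods take convex combinations of classical parameters, in the hope of inheriting their convergence. We study such methods when each step is drawn at random from the strong Wolfe steps, with parameters $0<\delta<\sigma\le 1/4$. For an unrestarted fixed combination of the Fletcher–Reeves (FR), Dai–Yuan (DY) and conjugate descent parameters, other than pure FR or pure DY, failure is the rule. Let the objective, in at least two variables, be real analytic and bounded below, and let a local minimizer have a positive definite Hessian with distinct eigenvalues. From almost every starting point, the method converges to that minimizer with probability zero. On every strictly convex quadratic whose Hessian is not a multiple of the identity, from almost every starting point, it almost surely converges to a nonstationary point. We also classify the combinations of all six classical parameters that have fixed weights on these three and a descent safeguard. On smooth strongly convex functions, such a method converges almost surely from every admissible initial point and direction if and only if an explicit exponent, independent of the objective, is nonpositive.

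**Mathematics Subject Classification.** 65K05, 90C25, 90C26, 90C30.

**Keywords.** Unconstrained optimization, hybrid conjugate gradient method, convex combination, strong Wolfe line search, almost sure nonconvergence.

## 1. Introduction

We consider the unconstrained problem
$$\min\{f(x):x\in\mathbb R^n\},\qquad n\ge2, \tag{1}$$
where $f$ is smooth and bounded below. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method computes
$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$
$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{3}$$
The step $\alpha_k>0$ is required to satisfy the strong Wolfe conditions
$$f(x_k+\alpha_kd_k)-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{4}$$
$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k. \tag{5}$$

The six classical parameters are those of Fletcher–Reeves (FR), Dai–Yuan (DY), conjugate descent (CD), Polak–Ribière–Polyak (PRP), Hestenes–Stiefel (HS) and Liu–Storey (LS); see [14]:
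$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm CD}=\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}},$$
$$\beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm LS}=\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}}.$$

Many hybrid methods are convex combinations of these formulas. Andrei [2] combined HS and DY, Djordjević [10] combined FR and PRP, and Hallal *et al.* [15] combined DY, CD and HS. Ben Hanachi, Sellami and Belloufi combined FR, PRP and DY in [4]. In [3] they proposed
$$\beta_k=\delta_k\beta_k^{\rm LS}+\gamma_k\beta_k^{\rm FR}+(1-\delta_k-\gamma_k)\beta_k^{\rm PRP},\qquad \gamma_k=\tfrac12,$$
and argued that the combination inherits descent from its components. This raises a general question: which combinations converge, and does the answer show up on ordinary problems?

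Al-Baali [1] proved global convergence of FR for $\sigma<1/2$, and Gilbert and Nocedal [11] extended it to $|\beta_k|\le\beta_k^{\rm FR}$. Dai and Yuan proved convergence of DY [6] and of weighted harmonic means of FR and DY [8]. On the negative side, Powell explained how FR can jam [19] and constructed a counterexample for PRP [20]. The result closest to ours is the example of Dai and Yuan [5], in which CD with strong Wolfe steps converges to a nonstationary point. Recent work includes worst-case rates with exact line search [9] and counterexamples in vector optimization [18].

These counterexamples use specially constructed objectives and iterates, so they leave open whether failure is exceptional. We fix the objective and draw the steps at random from the strong Wolfe steps. Random step lengths were used for steepest descent in [21], and nonconvergence of a randomized direct search method is studied in [16]. We obtain two main results.

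- **An exact criterion (Theorem 1).** On smooth strongly convex functions, consider a safeguarded combination of the six formulas with fixed weights on FR, DY and CD. It converges almost surely from every admissible initial point and direction if and only if an exponent $\chi$ is nonpositive. This exponent depends only on the weights and on the distribution used by the line search.
- **Failure on generic problems (Theorem 3).** Every unrestarted fixed combination of FR, DY and CD, except pure FR and pure DY, fails with probability one from almost every standard start (3). Failure means that it does not converge to a given minimizer of an analytic, possibly nonconvex, objective at which the Hessian is positive definite with distinct eigenvalues. This holds however small $\sigma>0$ is, and it includes $\frac12(\beta^{\rm FR}+\beta^{\rm DY})$, the average of two globally convergent methods.

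The second result holds because these hybrids expand volume in the space of points and directions, while the states from which progress is possible occupy little volume.

Section 2 describes the methods and proves the criterion. Section 3 proves nonconvergence. Section 4 applies the results to regression, and Section 5 concludes.

## 2. Hybrid family, algorithm

Fix $a,b,c\ge0$ with $\theta:=1-a-b-c\ge0$, and put
$$\beta_k=a\beta_k^{\rm FR}+b\beta_k^{\rm DY}+c\beta_k^{\rm CD}+\theta\beta_k^{\circ}. \tag{6}$$
Here $\beta_k^\circ$ is a convex combination of $\beta_k^{\rm PRP}$, $\beta_k^{\rm HS}$ and $\beta_k^{\rm LS}$, whose weights may depend measurably on the past iterates. Two cases deserve mention.

- If $\theta=0$, then (6) is a fixed combination of FR, DY and CD.
- If $(a,b,c)=(\frac12,0,0)$, then (6) includes the parameter of [3].

We use the quantities
$$\tau_k=\frac{-g_k^Td_k}{\|g_k\|^2},\qquad T_k=\frac{\|d_k\|}{\|g_k\|},\qquad \eta_k=\frac{g_{k+1}^Td_k}{-g_k^Td_k}.$$
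Thus $\eta_k$ is the relative error of the line search, and (5) says that $|\eta_k|\le\sigma$. A pair $(x_0,d_0)$ is *admissible* if $g_0\ne0$ and $\tau_0\in[\frac12,\frac32]$. The *standard start* is $d_0=-g_0$.

The following assumption holds throughout.

**Assumption 1.** *We have $0<\delta<\sigma\le\frac14$. A probability density $\varrho$ on $[-\sigma,\sigma]$ is given, which has mean zero and is bounded above and away from zero. Its variance is denoted by $v$.*

**Algorithm (H)**

**Step 1: Initialization.** Take an admissible pair $(x_0,d_0)$ and set $k=0$.

**Step 2: Line search.** Let $W_k$ be the set of steps satisfying (4) and (5). Draw $\alpha_k\in W_k$ with density proportional to $\varrho(\eta_k(\alpha))$.

**Step 3: Update.** Set $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

**Step 4: Direction.** Compute $d_{k+1}$ from (3) and (6).

**Step 5: Safeguard.** If $\tau_{k+1}\notin[\frac12,\frac32]$, replace $d_{k+1}$ by $-g_{k+1}$. Increase $k$ and return to Step 2.

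Since $f$ is bounded below and $\delta<\sigma$, the set $W_k$ is bounded and contains an interval. For constant $\varrho$, Step 2 chooses uniformly among all strong Wolfe steps. Stopping requires $\eta_k=0$, which has probability zero for the strongly convex or analytic objectives considered here. We therefore consider only infinite runs.

### 2.1. The sufficient descent condition and the exponent

For $\tau\in[\frac12,\frac32]$ and $|\eta|\le\sigma$, define
$$r(\tau,\eta)=a+\frac{b}{\tau(1+\eta)}+\frac c\tau,\qquad F(\tau,\eta)=1-\eta\,\tau\,r(\tau,\eta),$$
and write $r_k=r(\tau_k,\eta_k)$. Since $0\le\tau r\le\frac32$, we have
$$\tfrac58\le F\le\tfrac{11}8,\qquad |\partial_\tau F|\le\sigma. \tag{7}$$

**Lemma 1.** *Algorithm (H) satisfies $g_k^Td_k\le-\frac12\|g_k\|^2$. If $\theta=0$, the safeguard never acts and $\tau_{k+1}=F(\tau_k,\eta_k)$.*

*Proof.* The first claim follows from Step 5. Since $d_k^Ty_k=\tau_k(1+\eta_k)\|g_k\|^2$, formula (6) reads
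$$\beta_{k+1}=\frac{r_k\|g_{k+1}\|^2+\omega_k\,g_{k+1}^Ty_k}{\|g_k\|^2},\qquad 0\le\omega_k\le3\theta. \tag{8}$$
Hence, before Step 5,
$$\tau_{k+1}=F(\tau_k,\eta_k)-\omega_k\eta_k\tau_k\frac{g_{k+1}^Ty_k}{\|g_{k+1}\|^2}. \tag{9}$$
The second claim follows from (7). □

Let $\mathbb P_0$ be the law under which the $\eta_k$ are independent with density $\varrho$. By (7), the recursion $\hat\tau_{k+1}=F(\hat\tau_k,\eta_k)$ is a contraction. It has a unique stationary law, and any two solutions approach each other geometrically. Let $\tau$ have the stationary law, let $\eta$ be independent of $\tau$ with density $\varrho$, and define
$$\chi=\mathbb E\log r(\tau,\eta), \tag{10}$$
with $\chi=-\infty$ if $\theta=1$. For $\theta<1$, take $\hat\tau_0=1$ and put
$$R_N=\sum_{k<N}\log r(\hat\tau_k,\eta_k).$$
The ergodic theorem gives $R_N/N\to\chi$, $\mathbb P_0$-almost surely.

**Lemma 2.**

*(i) If $\theta=0$, then $\chi=0$ for pure FR and pure DY, and $\chi>0$ for all other weights.*

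*(ii) If $\theta\ge5v$, then $\chi<0$.*

*(iii) For $\theta<1$, with an absolute constant in the remainder,*
$$\chi=\log(1-\theta)+\tfrac12\big(1-(a-b)^2\big)v+O(\sigma^3+\theta\sigma^2).$$

*Proof.* Write $r=r(\tau,\eta)$ and $\tau'=F(\tau,\eta)$. The variables $\tau$ and $\tau'$ have the same law.

(i) We use the normalization of Dai and Yuan [8], namely $\varphi(\tau)=a+(1-a)\tau$. Put $q=r\varphi(\tau)/\varphi(\tau')$, so that $\chi=\mathbb E\log q$. The inequality between the arithmetic and harmonic means gives
$$G:=a+b\tau(1+\eta)+c\tau-\frac1r\ge0.$$
Since $\varphi(\tau')=1-(1-a)\eta\tau r$ and $1-a=b+c$,
$$\frac1q=\frac{1/r-(1-a)\eta\tau}{\varphi(\tau)}=1-\frac{c\eta\tau+G}{\varphi(\tau)}.$$
Now $\log q\ge1-1/q$, and $\eta$ is centered and independent of $\tau$. Therefore $\chi\ge\mathbb E[G/\varphi(\tau)]\ge0$.

If $\chi=0$, then $G=0$ and $q=1$ almost surely. This gives $c=0$. Since $\tau(1+\eta)\ne1$ almost surely, $G=0$ then gives $ab=0$. Conversely, $q\equiv1$ for pure FR and pure DY.

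(ii) We may assume $\theta<1$. We have
$$\mathbb E\frac1{1+\eta}\le1+\tfrac43v,\qquad \mathbb E(1-\tau')=-b\,\mathbb E\frac{\eta^2}{1+\eta}\le0,\qquad (1-\tau')^2\le\tfrac94\eta^2.$$
The identity $1/\tau'=1+(1-\tau')+(1-\tau')^2/\tau'$ and (7) give $\mathbb E(1/\tau)\le1+\frac{18}5v$. Thus $\mathbb Er\le(1-\theta)e^{5v}$. Jensen's inequality gives $\chi\le\log(1-\theta)+5v<0$.

(iii) Put $w=1-\theta$, $\bar a=a/w$ and $\bar b=b/w$. Then
$$\tau r/w=1+\bar a(\tau-1)-\bar b\eta+\bar b\eta^2+O(\sigma^3).$$
Stationarity gives $\mathbb E(\tau-1)=bv+O(\sigma^3)$ and $\mathbb E(\tau-1)^2=w^2v+O(\sigma^3)$. Expanding $\log r=\log(\tau r)-\log\tau$ to second order yields
$$\chi=\log w+\big(\bar ab+\bar b-\tfrac12a^2-\tfrac12\bar b^2-b+\tfrac12w^2\big)v+O(\sigma^3).$$
The bracket equals $\frac12(1-(a-b)^2)+O(\theta)$. □

### 2.2. Convergence analysis

**Assumption 2.** *The function $f$ is of class $C^3$ and $\mu I\preceq\nabla^2f\preceq LI$, where $0<\mu\le L$. Its minimizer is denoted by $x^*$.*

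Below, $C$ denotes positive constants that depend only on $f$, the parameters of the algorithm, and an upper bound for $f(x_0)$. Note that $T_k\ge\tau_k\ge\frac12$.

**Lemma 3.** *Under Assumption 2, every run with steps satisfying (4) and (5) obeys*
$$C^{-1}\frac{\|g_k\|}{T_k}\le\|s_k\|\le C\frac{\|g_k\|}{T_k},\qquad f(x_k)-f(x_{k+1})\ge C^{-1}\frac{\|g_k\|^2}{T_k^2}, \tag{11}$$
$$\|g_{k+1}\|\ge C^{-1}|\eta_k|\,\|g_k\|, \tag{12}$$
$$|T_{k+1}-r_kT_k|\le C. \tag{13}$$
*If $\theta<1$, it also obeys*
$$|\log T_N-\log T_0-R_N|\le C+C\sum_{k<N}\frac1{T_k}. \tag{14}$$

*Proof.* The number $d_k^Ty_k=(1+\eta_k)\tau_k\|g_k\|^2$ lies between $\mu\|d_k\|\|s_k\|$ and $L\|d_k\|\|s_k\|$. Together with (4), this gives (11). In particular,
$$\|y_k\|\le C\|g_k\|/T_k. \tag{15}$$
For large $T_k$, (15) gives $\|g_{k+1}\|\ge\|g_k\|/2$. For bounded $T_k$, use $\|g_{k+1}\|\ge|g_{k+1}^Td_k|/\|d_k\|=|\eta_k|\tau_k\|g_k\|/T_k$. This proves (12).

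Before Step 5, equations (8) and (15) give
$$\frac{|\beta_{k+1}|\,\|d_k\|}{\|g_{k+1}\|}=r_kT_k\frac{\|g_{k+1}\|}{\|g_k\|}+O(1)=r_kT_k+O(1).$$
For large $T_k$, the last term of (9) is $O(1/T_k)$, so the safeguard does not act. In that case we obtain (13) and
$$|\tau_{k+1}-F(\tau_k,\eta_k)|\le C/T_k.$$
For bounded $T_k$, both estimates hold after enlarging $C$, whether or not the safeguard acts.

If $\theta<1$, then $r$ is bounded away from zero. Hence (13) gives $|\log T_{k+1}-\log T_k-\log r_k|\le C/T_k$. By (7),
$$\sum_{k<N}|\tau_k-\hat\tau_k|\le C+C\sum_{k<N}1/T_k.$$
Since $\log r$ is Lipschitz, summation proves (14). □

We record two consequences. First, (11) and strong convexity give
$$f(x_{k+1})-f(x^*)\le\Big(1-\frac1{CT_k^2}\Big)\big(f(x_k)-f(x^*)\big). \tag{16}$$
Second, suppose that $\sum1/T_k<\infty$ and $R_N/N\to\chi>0$. By (15), $\|g_k\|$ stays away from zero, and (14) gives $T_k^{1/k}\to e^\chi$. Thus, by (11),
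$$x_k\to x_\infty,\qquad\nabla f(x_\infty)\ne0,\qquad\|s_k\|^{1/k}\to e^{-\chi}. \tag{17}$$
We say that a run *freezes* if (17) holds.

The errors produced by Step 2 need not be independent. The next lemma, in the spirit of Kakutani [17], allows us to treat them as if they were.

**Lemma 4.** *Under Assumption 2, let $\mathbb P$ be the law of $(\eta_k)$ for a given admissible pair. Then $\mathbb P(E)\le C\,\mathbb P_0(E)^{1/2}$ for every measurable set $E$ of error sequences.*

*Proof.* Put $\xi_k=\|g_k\|/T_k$. By (11), $\sum\xi_k^2\le C$ on every run.

Let $\psi(\alpha)=f(x_k+\alpha d_k)$. The steps satisfying (5) form an interval, on which $\alpha\|d_k\|\le C\xi_k$. The Hessian is Lipschitz on bounded sets, so $\psi''=(1+O(\xi_k))\psi''(0)$ from $0$ to the end of this interval.

Write the conditional density of $\eta_k$ as $l_k\varrho$. The factor $l_k$ is proportional to $1/\psi''$ where (4) holds, and vanishes elsewhere. If $\xi_k$ is small, then
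$$\psi(\alpha)-\psi(0)=\tfrac12(1-\eta)\alpha\psi'(0)(1+O(\xi_k)).$$
Since $(1-\sigma)/2>\delta$, condition (4) then holds on the whole interval, and $l_k=1+O(\xi_k)$. For arbitrary $\xi_k$, convexity shows that (4) holds whenever $\eta\in[-\sigma,-\delta]$, so $l_k\le C$. In all cases $|l_k-1|\le C\xi_k$, and therefore
$$\int l_k^2\varrho=1+v_k,\qquad 0\le v_k\le C\xi_k^2.$$

Let $\Lambda_N=\prod_{k<N}l_k(\eta_k)$ be the likelihood ratio of the first $N$ errors. Under $\mathbb P$, the sequence $\Lambda_N/\prod_{k<N}(1+v_k)$ is a martingale with mean one. Hence $\mathbb E_0\Lambda_N^2=\mathbb E\Lambda_N\le C$. The Cauchy–Schwarz inequality proves the claim for cylinder sets, and approximation proves it in general. □

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $\chi<0$, then from every admissible pair, $x_k\to x^*$ R-linearly almost surely.*

*(ii) If $\chi=0$, then from every admissible pair, $x_k\to x^*$ almost surely.*

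*(iii) If $\chi>0$, then for every $x_0\ne x^*$ and $\varepsilon>0$ there is $M$ such that, from every admissible pair $(x_0,d_0)$ with $T_0\ge M$, the run freezes with probability at least $1-\varepsilon$.*

*In particular, Algorithm (H) converges to $x^*$ almost surely from every admissible pair if and only if $\chi\le0$.*

*Proof.* By Lemma 4, properties that hold $\mathbb P_0$-almost surely also hold $\mathbb P$-almost surely.

(i) If $\theta=1$, then $T_k$ is bounded by (13), and (16) applies. Otherwise, (14) and $T_N\ge\frac12$ give
$$\liminf_{N\to\infty}\frac1N\sum_{k<N}\frac1{T_k}\ge\frac{|\chi|}C.$$
By the Cauchy–Schwarz inequality, the averages of $1/T_k^2$ also have a positive lower limit. Now apply (16).

(ii) Suppose that a run does not converge to $x^*$. Then $\inf\|g_k\|>0$, and $\sum1/T_k^2<\infty$ by (16). We distinguish two cases.

**Case 1: $\theta=0$.** By Lemma 2, the method is FR or DY, and the classical arguments [1, 6] apply. For FR put $z_k=d_k/\|g_k\|^2$, and for DY put $z_k=d_k/(-g_k^Td_k)$. In both cases, expanding the recurrence gives
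$$\|z_{k+1}\|^2\le\|z_k\|^2+2/\|g_{k+1}\|^2.$$
Thus $T_k^2=O(k)$, a contradiction.

**Case 2: $\theta>0$.** The Cauchy–Schwarz inequality gives $\sum_{k<N}1/T_k=O(\sqrt N)$. By (14), $R_N/\sqrt N$ is bounded below. We show that this has probability zero, using Gordin's decomposition [13].

Let $Q$ be the transition operator of $\hat\tau_k$, and let $\bar r(\tau)=\int\log r(\tau,\eta)\varrho(\eta)\,d\eta$. This function is Lipschitz and has stationary mean zero. By (7), the series $h=\sum_{j\ge0}Q^j\bar r$ converges uniformly. Put
$$D(\tau,\eta)=\log r(\tau,\eta)+h(F(\tau,\eta))-h(\tau).$$
Along the stationary solution, the values of $D$ are bounded, stationary, ergodic martingale differences. Their partial sums differ from $R_N$ by a bounded amount.

The function $D$ is continuous, the point $(1,0)$ lies in the support of the law of $(\tau,\eta)$, and $D(1,0)=\log(1-\theta)\ne0$. Hence the differences have positive variance. For such differences the law of the iterated logarithm holds [22], so $\liminf R_N/\sqrt N=-\infty$ almost surely.

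(iii) By Lemma 4, we can choose $B>0$, independent of $d_0$, so that
$$R_N\ge\chi N/2-B\quad\text{for all }N$$
has probability at least $1-\varepsilon$. With $C$ as in (14), choose $M$ so large that $M'=Me^{-B-C-1}$ satisfies $C\sum_{k\ge0}e^{-\chi k/2}\le M'$. On this event, (14) gives $T_N\ge M'e^{\chi N/2}$ by induction on $N$. Therefore (17) holds almost surely on the event.

Finally, admissible pairs with arbitrarily large $T_0$ exist, because we may add to $-g_0$ any vector orthogonal to $g_0$. □

## 3. Nonconvergence analysis

Theorem 1(iii) starts from a direction that is almost orthogonal to the gradient. We now show that, for $\theta=0$, the method reaches such directions by itself.

Throughout this section $\theta=0$. Put $p_k=d_k/\|g_k\|^2$. Then $\tau_k=-g_k^Tp_k$, $T_k=\|g_k\|\|p_k\|$, and
$$p_{k+1}=r_kp_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{18}$$

### 3.1. Expansion of volume

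Let Assumption 2 hold. For $\ell\ne0$, define the hypersurface
$$S_\ell=\{(x,p):\nabla f(x)^Tp=\ell\}.$$
Let $m_\ell$ be its coarea measure, so that $dx\,dp=dm_\ell\,d\ell$. Fixing $x$, or fixing $p$, gives two expressions:
$$dm_\ell=\frac{dx\,d\mathcal A(p)}{\|\nabla f(x)\|}=\frac{\|p\|\,dp\,dx_\perp}{p^T\nabla^2f(x)p}. \tag{19}$$
Here $\mathcal A$ is area on the hyperplane $\nabla f(x)^Tp=\ell$, and $x_\perp$ is the projection of $x$ onto $p^\perp$. The second expression uses the fact that each line parallel to $p$ contains exactly one point with $\nabla f(x)^Tp=\ell$.

For the same reason, a prescribed error $\eta$ determines a unique step.

**Lemma 5.** *Fix $\tau\in[\frac12,\frac32]$ and $0<|\eta|\le\sigma$. The iteration with error $\eta$ is a diffeomorphism $(x,p)\mapsto(x^+,p^+)$ from $S_{-\tau}$ onto $S_{-F(\tau,\eta)}$. Its Jacobian with respect to the measures (19) is*
$$r(\tau,\eta)^{n-1}\,\frac{p^T\nabla^2f(x)p}{p^T\nabla^2f(x^+)p}.$$

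*Proof.* The iteration is a composition of three diffeomorphisms.

The line search maps $S_{-\tau}$ onto $S_{\eta\tau}$ and fixes $p$ and $x_\perp$. By the second expression in (19), its Jacobian is the displayed ratio of curvatures.

Multiplication of $p$ by $r$ maps $S_{\eta\tau}$ onto $S_{r\eta\tau}$. By the first expression, its Jacobian is $r^{n-1}$.

The last operation in (18) translates each hyperplane. It maps $S_{r\eta\tau}$ onto $S_{r\eta\tau-1}$ with Jacobian one. □

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that $\theta=0$ and that the method is neither pure FR nor pure DY. Then, for Lebesgue-almost every admissible pair $(x_0,d_0)$, the run freezes almost surely.*

*Proof.* By Lemma 2, $\chi>0$. Fix $\tau_0$, and fix an error sequence such that every $\eta_k\ne0$, $|\eta_k|\ge k^{-2}$ for large $k$, and $R_N/N\to\chi$. These conditions hold $\mathbb P_0$-almost surely. The numbers $\tau_k$ and $r_k$ are now independent of the state, and
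$$\prod_{k<N}r_k=e^{\chi N+o(N)}.$$

For an integer $j\ge1$, let $\mathcal B_j\subset S_{-\tau_0}$ be the set of initial states with $f(x_0)\le j$ and $\|g_0\|\ge1/j$ whose run, with these errors, satisfies (4) at every step. In the next estimates, constants may also depend on $j$ and on the error sequence.

On $\mathcal B_j$, (11) gives $\sum\|s_k\|^2\le C$, and hence $\sum_{k<N}\|s_k\|\le C\sqrt N$. The ratio of curvatures in Lemma 5 is at least $e^{-C\|s_k\|}$. Thus the first $N$ iterations form an injective map whose Jacobian on $\mathcal B_j$ is at least
$$e^{(n-1)\chi N-o(N)}. \tag{20}$$

By (12), we have $e^{-CN\log N}\le\|g_N\|\le C$ on $\mathcal B_j$ for $N\ge2$. Consider the states in $S_{-\tau_N}$ that satisfy these bounds and $\|\nabla f(x)\|\|p\|\le Y$. Use (19) and change variables to $g=\nabla f(x)$, for which $dx\le\mu^{-n}dg$. The measure of these states is at most
$$CY^{n-1}\int_{e^{-CN\log N}\le\|g\|\le C}\frac{dg}{\|g\|^n}\le CY^{n-1}N\log N. \tag{21}$$
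Taking $Y=e^{\chi N/2}$ and comparing (20) with (21), we obtain
$$m_{-\tau_0}\big(\mathcal B_j\cap\{T_N\le e^{\chi N/2}\}\big)\le e^{-(n-1)\chi N/2+o(N)}.$$
This is summable, because $n\ge2$. By the Borel–Cantelli lemma, almost every state in $\mathcal B_j$ has $T_N>e^{\chi N/2}$ for all large $N$. Its run freezes, by (17).

Take the union over $j$, and integrate over $\tau_0$ and the error sequence. By Fubini's theorem, for almost every admissible pair, the error sequences that give a nonfreezing strong Wolfe run form a $\mathbb P_0$-null set. By Lemma 4, this set is also $\mathbb P$-null. □

### 3.2. The standard start

The pairs $(x_0,-g_0)$ form a null set, so Theorem 2 does not yet apply to them. We show that $n$ random steps spread this set over all $2n$ dimensions.

**Lemma 6.** *Let $f(x)=\frac12x^TAx$, where $A$ is positive definite with distinct eigenvalues, and let $d_0=-g_0$. For every $K\ge n$, the map*
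$$(x_0,\eta_0,\dots,\eta_{K-1})\mapsto(x_K,p_K)$$
*has rank $2n$ at some point with $0<|\eta_j|<\sigma$ for all $j$.*

*Proof.* Take $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and use $g=Ax$ as the variable. Superscripts denote coordinates. Consider
$$\Gamma(g_0,\eta_0,\dots,\eta_{n-1})=(g_n,\;r_{n-1}p_{n-1}).$$
If all $g_0^i\ne0$, this map is smooth near $\eta=0$. At $\eta=0$ the method is linear CG, so $\tau_j=r_j=1$ and $g_n=0$ identically in $g_0$. The derivative of $\Gamma$ is therefore block triangular. We show that both $\partial p_{n-1}/\partial g_0$ and $\partial g_n/\partial\eta$ are nonsingular for a suitable $g_0$.

*The first block.* For linear CG, $g_0^Tp_{n-1}=-1$ and $p_{n-1}^TA^jg_0=0$ for $1\le j\le n-1$. Solving this Vandermonde system gives
$$p_{n-1}^i=-\frac1{g_0^i}\prod_{l\ne i}\frac{\lambda_l}{\lambda_l-\lambda_i}.$$
Hence the first block is nonsingular.

*Choice of $g_0$.* Take $g_0=(1,\epsilon,\dots,\epsilon^{n-1})$ with $\epsilon>0$ small. Write $g_j=P_j(A)g_0$, where $\deg P_j=j$ and $P_j(0)=1$. We claim that, at $\eta=0$ and as $\epsilon\to0$,
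$$\|g_j\|\asymp\epsilon^j,\qquad g_j/\|g_j\|\to\pm e_{j+1}\qquad(0\le j<n). \tag{22}$$
Indeed, linear CG minimizes the $A^{-1}$-norm of $g_j$ over these polynomials. Comparison with $\prod_{i\le j}(1-\lambda/\lambda_i)$ gives $\|g_j\|=O(\epsilon^j)$. Thus $P_j(\lambda_i)\to0$ for $i\le j$, and $P_j$ converges to the comparison polynomial. Coordinate $j+1$ of $g_j$ has exact order $\epsilon^j$, and the later coordinates are $O(\epsilon^{j+1})$. Orthogonality of the $g_j$ now gives (22) by induction.

*The second block.* For $\eta$ near zero, the numbers $\alpha_0,\dots,\alpha_{n-1}$ and $\beta_1,\dots,\beta_{n-1}$ are positive. They define a three-term recurrence for $P_0,\dots,P_n$. The spectral theorem for its Jacobi matrix, or equivalently Gauss quadrature [12], gives positive weights $w_i$ such that
$$\sum_iw_iP_j(\tilde\lambda_i)P_l(\tilde\lambda_i)=\begin{cases}\|g_0\|^2\beta_1\cdots\beta_j=\|g_j\|^2r_0\cdots r_{j-1},&j=l,\\0,&j\ne l,\end{cases} \tag{23}$$
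for $0\le j,l<n$. The nodes $\tilde\lambda_i$ are the simple zeros of $P_n$. Nodes and weights depend smoothly on $\eta$, and at $\eta=0$ they equal $\lambda_i$ and $(g_0^i)^2$.

Let a dot denote differentiation at $\eta=0$ in a direction $\dot\eta$ for which $\dot g_n=0$. Then $\dot P_n(\lambda_i)=0$, so the nodes have zero derivative. Put $H=\operatorname{diag}(-\dot w_i/w_i)$. Differentiating (23) gives
$$\frac{g_j^THg_j}{\|g_j\|^2}=-\sum_{i<j}\dot r_i,\qquad (g_j^Tg_l)^{\cdot}=g_j^THg_l\quad(j\ne l). \tag{24}$$
The $r_i$ depend only on $\eta$. Hence (22) and the first identity imply $\|H\|\le C\|\dot\eta\|$, with $C$ independent of small $\epsilon$.

Next, (18) gives $p_j=-\sum_{l\le j}r_l\cdots r_{j-1}\,g_l/\|g_l\|^2$. Differentiate $\eta_j\tau_j=g_{j+1}^Tp_j$ and use the second identity in (24). This yields
$$\dot\eta_j=-\sum_{l\le j}\frac{g_{j+1}^THg_l}{\|g_l\|^2}\quad(j\le n-2),\qquad\dot\eta_{n-1}=\dot g_n^Tp_{n-1}=0.$$
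By (22), $\|\dot\eta\|\le C\epsilon\|H\|\le C\epsilon\|\dot\eta\|$. For small $\epsilon$ this forces $\dot\eta=0$, so the second block is nonsingular.

*Conclusion.* The map $\Gamma$ remains nonsingular at nearby points with all $\eta_j\ne0$. There $g_n\ne0$, and the translation in (18) is a diffeomorphism. This proves the case $K=n$. Each further iteration is a submersion in the variables $(x,p,\eta)$, by Lemma 5 and the inequality
$$\partial_\eta F=-\big(a\tau+b(1+\eta)^{-2}+c\big)<0.$$
The result follows for every $K\ge n$. □

The next lemma does not require convexity.

**Lemma 7.** *Let $f$ be real analytic on $\mathbb R^n$ and bounded below. Suppose that it has a local minimizer $x^*$ at which the Hessian is positive definite with distinct eigenvalues. If $x_0$ is random with a density and $d_0=-g_0$, then $(x_K,d_K)$ has a density for every $K\ge n$.*

*Proof.* We first clear the denominators of the iteration. Write $d_k=V_k/\nu_k$ and $\alpha_k=t_k\nu_k$, starting from $\nu_0=1$ and $V_0=-g_0$. Then $x_{k+1}=x_k+t_kV_k$ and
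$$d_{k+1}=-g_{k+1}+\|g_{k+1}\|^2\Big(\frac a{\nu_k\|g_k\|^2}+\frac b{V_k^Ty_k}-\frac c{V_k^Tg_k}\Big)V_k.$$
Set
$$\nu_{k+1}=\nu_k\|g_k\|^2(V_k^Ty_k)(V_k^Tg_k),\qquad V_{k+1}=\nu_{k+1}d_{k+1}.$$
Both are polynomials in $\nu_k,V_k,g_k,g_{k+1}$. Thus $x_K$, $V_K$ and $\nu_K$ are analytic functions of $(x_0,t_0,\dots,t_{K-1})$ on all of $\mathbb R^{n+K}$.

Along the algorithm, $\nu_k\ne0$ almost surely and each $t_k$ has a conditional density. Hence $(x_0,t_0,\dots,t_{K-1})$ has a density.

As $\rho\to0$, the functions $\rho^{-2}(f(x^*+\rho x)-f(x^*))$ converge to $\frac12x^T\nabla^2f(x^*)x$, with all derivatives and locally uniformly. The iteration commutes with this rescaling. At the point supplied by Lemma 6, the changes of variables between $(\eta_k)$, $(\alpha_k)$ and $(t_k)$ are triangular and nonsingular. It follows that
$$(x_0,t_0,\dots,t_{K-1})\mapsto(x_K,V_K/\nu_K)$$
has rank $2n$ at some point.

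A nonzero minor of its derivative, multiplied by a power of $\nu_K$, is an analytic function on $\mathbb R^{n+K}$ that is not identically zero. The map is therefore a submersion almost everywhere. Such a map pulls back null sets to null sets, which proves the lemma. □

**Theorem 3.** *Let Assumption 1 hold and let $n\ge2$. Consider the method (2), (3) with*
$$\beta_k=a\beta_k^{\rm FR}+b\beta_k^{\rm DY}+c\beta_k^{\rm CD},\qquad a,b,c\ge0,\quad a+b+c=1,\quad a\ne1,\quad b\ne1,$$
*and with steps drawn as in Step 2.*

*(i) Let $f$ be real analytic on $\mathbb R^n$ and bounded below. Let $x^*$ be a local minimizer at which the Hessian is positive definite with distinct eigenvalues. Then, for almost every $x_0$,*
$$\operatorname{Prob}(x_k\to x^*)=0.$$

*(ii) If this function also satisfies Assumption 2, then for almost every $x_0$ the run freezes almost surely.*

*(iii) The conclusion of (ii) holds for every strictly convex quadratic whose Hessian is not a multiple of the identity.*

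*Proof.* By Lemma 1, the method is Algorithm (H) with the standard start. Give $x_0$ a Gaussian distribution. By Fubini's theorem, it suffices to prove each statement for this random start. The sequence $(x_k,d_k)$ is a Markov chain.

(ii) By Lemma 7, $(x_n,d_n)$ has a density. Apply Theorem 2 from time $n$.

(i) Let $f_2$ be the second-order Taylor polynomial of $f$ at $x^*$. Let $\zeta$ be a smooth, compactly supported function equal to one on the unit ball. For small $\rho$, the function
$$\tilde f(x)=f_2(x)+\zeta\big((x-x^*)/\rho\big)\big(f(x)-f_2(x)\big)$$
satisfies Assumption 2, has minimizer $x^*$, and equals $f$ on the ball $U$ of radius $\rho$ about $x^*$.

A strong Wolfe step for $\tilde f$ has length at most $(1+\sigma)\|\nabla\tilde f(x)\|/\mu$. Choose a smaller concentric ball $U'$ such that every such step from $U'$ ends in $U$.

Let $x_k\in U'$, and let $\tilde W_k$ be the set of strong Wolfe steps for $\tilde f$. Then $\tilde W_k\subset W_k$, and every step in $W_k$ that ends in $U'$ belongs to $\tilde W_k$. On those steps the two sampling densities have the same numerator, and the normalizing constant for $f$ is at least that for $\tilde f$. So the transition kernel for $f$, restricted to $U'$, is dominated by the kernel for $\tilde f$.

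By Theorem 2 for $\tilde f$, from almost every admissible pair the probability of remaining in $U'$ and converging to $x^*$ is zero. By Lemma 7, this applies to $(x_K,d_K)$ for every $K\ge n$. A run that converges to $x^*$ remains in $U'$ from some such $K$ onward. A countable union completes the proof.

(iii) Suppose that the Hessian has $n'\ge2$ distinct eigenvalues. All iterates remain in $x^*$ plus the span of the projections of $x_0-x^*$ onto the eigenspaces. In the basis of normalized projections, the problem is a quadratic in $\mathbb R^{n'}$ with distinct eigenvalues. The coordinates of its starting point are the norms of those projections, which have a joint density. Apply (ii). □

For example, Rosenbrock's function $100(x_2-x_1^2)^2+(1-x_1)^2$ is coercive and has a single stationary point. Its Hessian there is positive definite with distinct eigenvalues. By Theorem 3(i), from almost every start, each of these hybrids almost surely has $\lim f(x_k)>0$ and $\liminf\|g_k\|>0$.

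## 4. Application to regression analysis

Consider the least squares objective $f(u)=\|Xu-z\|^2$, where $X$ has full column rank and $X^TX$ is not a multiple of the identity. The quadratic trend model for COVID-19 data in [3] has this form, with
$$X^TX=\begin{pmatrix}8&36&204\\36&204&1296\\204&1296&8772\end{pmatrix}.$$

**Corollary 1.** *Let Assumption 1 hold, and apply Algorithm (H) with the standard start to such a least squares problem.*

*(i) Pure FR and pure DY converge to the least squares estimator for every choice of strong Wolfe steps.*

*(ii) Every other fixed combination of FR, DY and CD almost surely converges to a different point, for almost every start.*

*(iii) Every combination with $\theta\ge5v$ converges to the estimator R-linearly, almost surely.*

*(iv) Every combination of LS, FR and PRP with a fixed FR weight $a<1$ converges to the estimator R-linearly, for every choice of strong Wolfe steps.*

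*Proof.* Part (i) is the deterministic Case 1 in the proof of Theorem 1. Part (ii) is Theorem 3(iii). Part (iii) follows from Lemma 2(ii) and Theorem 1(i). In part (iv) we have $r_k=a<1$, so $T_k$ is bounded by (13), and (16) applies. □

The same conclusions hold for ridge-regularized logistic regression whenever the Hessian at the estimator has distinct eigenvalues. That objective is analytic and satisfies Assumption 2, so Theorem 3(ii) applies.

Part (iv) places the parameter of [3], with our safeguard, on the convergent side. Lemma 2(iii) locates the boundary between the two sides. For uniform sampling we have $v=\sigma^2/3$, and $\chi$ vanishes at
$$\theta=\tfrac16\big(1-(a-b)^2\big)\sigma^2+O(\sigma^3).$$

Powell's restart test [19], which is used in [3] and analyzed for a general family in [7], also prevents freezing under Assumption 2. If $T_k$ is large, (15) gives $g_{k+1}^Tg_k\ge0.2\|g_{k+1}\|^2$, and the test forces a restart. Then $T_k$ stays bounded and (16) gives linear convergence. For the hybrids of Theorem 3, on these problems, the test therefore changes almost sure failure into convergence.

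## 5. Conclusion

Under random strong Wolfe steps, a single exponent decides whether a safeguarded hybrid (6) converges almost surely from every admissible pair on smooth strongly convex problems. The exponent is zero for FR and DY and positive for every other fixed combination of FR, DY and CD. Without restarts, those combinations almost surely miss every minimizer of an analytic objective at which the Hessian is positive definite with distinct eigenvalues, from almost every standard start. Convergence is therefore not inherited by convex combinations, even on ordinary least squares problems.

The results have limits. They are asymptotic: $\chi=O(\sigma^2)$ when $\theta=0$, and a run may meet a finite tolerance before it freezes. The nonconvergence theorems do not cover deterministic line searches or adaptive weights on FR, DY and CD. When $\theta>0$ and $\chi>0$, we have proved failure only from initial directions nearly orthogonal to the gradient. Whether failure is then almost sure from the standard start remains open.
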